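# How much of the information in an ambiguous place code must be dark?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations of the input from the dentate gyrus to CA3, Cerasti and Treves found that much of the information about position does not show in the distribution of decoding errors. They called it dark information, conjectured that it is tied to the randomness of the code, and suggested that later processing might make it visible. We give these ideas a mathematical form. For any ensemble of maps built from finitely many activity patterns, and for any noise and decoder, we prove that the dark information is at least the information per place that tells maps apart, less a constant of about 1.19 bits and an explicit error. The error vanishes when the code is sufficiently ambiguous about position. In that limit we find the exact trade-off curve between metric and episodic information. When patterns are drawn independently from one distribution at all places, we determine the best metric information to within a universal additive constant, at every population size. Finally, we analyse the dentate–CA3 model in a large environment, with Poisson fields, fixed threshold and bounded connectivity, allowing any positive noise level and shared inputs. Below a critical sample size almost all of its information is dark to every decoder. Above that size almost none is.

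## I. Introduction

The hippocampus is asked to do two things with the same cells. As a memory device it should give unrelated representations to different experiences. The dentate gyrus (DG) is thought to enforce this in CA3 [1], and CA3 maps of different rooms are indeed uncorrelated [2]. As a spatial device it should respect the geometry of each room. How far can one population meet both demands?

Cerasti and Treves [3] came upon this question while decoding position from a model of CA3 driven by randomly placed DG fields. They compiled the full matrix of actual and decoded positions, and also a simplified matrix that retains only the displacement between the two. For small samples of units the simplified matrix held less than half of the information. They named the remainder *dark* and described it as episodic. They conjectured that its prevalence reflects the random origin of the code, and hypothesized that CA3 recurrent connections or CA1 might make it transparent. Later simulations found distorted metrics in such representations, even after recurrent learning [4, 5].

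Existing theory concerns other quantities. The total information in population codes has been calculated in various limits [6, 7, 8], and exactly for a model with independent random firing probabilities [9]. Local and global errors of random tuning curves are compared in [10]. Closest in spirit are the trade-offs between spatial resolution and context found by Rooke et al. [11] and by Chiba and Teramae [12], in particular models of place fields. To our knowledge, no earlier result bounds the information in the simplified matrix over all decoders beyond the data processing inequality, or relates dark information to pattern separation.

We do both here. The main difficulty is that the decoder may be tailored to the map. It chooses a position for each possible noisy response, so it can have far more free parameters than the map has entropy, and a direct count of decoders is useless.

### A. Maps, noise and decoders

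Let the places form a finite abelian group $G$ of order $M\ge3$, such as a binned torus. A *map* $\boldsymbol\xi=(\xi_x)_{x\in G}$ assigns to each place a pattern from a set $\Xi$, for example the vector of mean inputs to $N$ units. The map is drawn from an arbitrary ensemble, and $\langle\cdot\rangle$ denotes the quenched average over it.

At place $x$ the population emits a response $\eta$ with density $w_x(\eta)=w(\eta|\xi_x)$, relative to a fixed $\sigma$-finite measure $d\eta$. The kernel $w$ is arbitrary, so noise may be correlated across units. The position $X$ is uniform on $G$.

A *decoder* is any measurable function $f$ from responses to $G$, and it may depend on the whole map. The best attainable fraction of correct guesses is

$$P_c=\Big\langle \frac1M\int\max_x w_x(\eta)\,d\eta\Big\rangle\ \ge\ \frac1M .$$

We call a code ambiguous when $P_c$ is small.

### B. Metric, dark and episodic information

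We use natural logarithms. For a given map put $\rho_f(u)=M\Pr(X-f(\eta)=u)$. The information in the simplified matrix is

$$S_f=\ln M-H\big(X-f(\eta)\big)=\frac1M\sum_u\rho_f(u)\ln\rho_f(u). \tag{1}$$

Conditioning reduces entropy, so $S_f\le I(X;f(\eta))\le I(X;\eta)$. The middle term is the information in the full matrix. We define

$$I=\langle I(X;\eta)\rangle,\qquad I_{\rm met}=\Big\langle\sup_f S_f\Big\rangle,\qquad I_{\rm dark}=I-I_{\rm met}. \tag{2}$$

Thus $I_{\rm dark}$ is the part of the true mutual information that the simplified matrix misses even under the best decoder. Since (1) is convex in $\rho_f$, randomized decoders do no better. The supremum therefore covers every downstream network whose only information about the current position is $\eta$.

To measure pattern separation, let the animal make one *tour*, visiting each place once. This gives responses $\boldsymbol\eta=(\eta_x)_{x\in G}$, independent given the map. The episodic information per place is

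$$I_{\rm epi}=\frac1M\,I(\boldsymbol\xi;\boldsymbol\eta). \tag{3}$$

By Fano's inequality, $MI_{\rm epi}$ bounds, to leading order, the logarithm of the number of equiprobable maps that one tour can reliably tell apart.

### C. The DG–CA3 network in a large environment

Our concrete example is model A of [3], with the density of fields held fixed as the environment grows. Position is now uniform on the continuous torus $(\mathbb R/m\mathbb Z)^2$, of area $M=m^2$. Each active DG unit $j$ has field centres $x_{jk}$ forming an independent Poisson process of fixed positive density. Its rate is $\beta_j(x)=\sum_k\chi(x-x_{jk})$, where $\chi$ is a truncated Gaussian bump. The unit of length is chosen so that the diameter of a field is less than 1.

A sample of $N$ CA3 units responds according to

$$\eta_i=\big[\xi_i(x)+\delta_i-T\big]^+,\qquad \xi_i(x)=J\sum_jc_{ij}\beta_j(x), \tag{4}$$

where the $\delta_i$ are independent centred Gaussians of variance $\delta^2>0$. The weight $J>0$ and the threshold $T$ are fixed. The matrix $c_{ij}\in\{0,1\}$ is any fixed matrix in which each sampled unit has between 1 and $\Delta$ active inputs, and each DG unit contacts at most $\Delta$ sampled units. In particular, inputs may be shared. In this model $H$ in (1) is a differential entropy.

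## II. Results

### A. Episodic information has to be dark

Let $n$ be a Poisson variable of mean 1, put $0^0=1$, and define

$$\psi(\lambda)=\inf_{z>0}\ln\mathbb E\big[n^{\lambda n}z^{\,n-1}\big],\qquad \Lambda(s)=\sup_{0\le\lambda\le1}\big[\lambda s-\psi(\lambda)\big]. \tag{5}$$

The function $\Lambda$ is convex. It vanishes up to

$$s_0=\mathbb E[n\ln n]=0.5734\ldots\quad(0.827\text{ bits})$$

and increases strictly thereafter. It satisfies $\Lambda(s)\ge s-\kappa$, with equality for all sufficiently large $s$, where

$$\kappa=3\ln\varphi-\frac1\varphi=0.8256\ldots\quad(1.191\text{ bits}),\qquad \varphi=\frac{1+\sqrt5}2 .$$

These facts are checked in Sect. IV A.

**Theorem 1.** *For every finite pattern set $\Xi$, every noise kernel and every ensemble of maps,*

$$I_{\rm epi}+\Lambda(I_{\rm met})\le I+\varepsilon,\qquad \varepsilon=8\,(P_c\ln M)^{1/6}\ln(M|\Xi|). \tag{6}$$

*In particular,*

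$$I_{\rm dark}\ \ge\ I_{\rm epi}-\kappa-\varepsilon. \tag{7}$$

No independence is assumed between units, or between the patterns at different places. The error $\varepsilon$ tends to zero as $M\to\infty$ if, for example, $P_c\le M^{-c}$ for some $c>0$ and $\ln|\Xi|$ grows at most polynomially in $\ln M$.

Some condition of ambiguity is necessary. If places receive distinct noiseless labels in random order, then $I_{\rm dark}=0$ although $I_{\rm epi}\ge\ln M-1$.

If the patterns are independent and identically distributed (i.i.d.) across places, then $I_{\rm epi}\ge I$, and (6) gives $\Lambda(I_{\rm met})\le\varepsilon$. Hence, when $\varepsilon\to0$, such a code has $I_{\rm met}\le s_0+o(1)$. This is less than one bit, however large $I$ may be.

### B. The trade-off is attained

**Theorem 2.** *(a) For every $s\ge s_0$ there is a sequence of noiseless ensembles on binned tori with*

$$\varepsilon\to0,\qquad I_{\rm met}\to s,\qquad I-I_{\rm epi}\to\Lambda(s).$$

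*For $s=s_0$ the patterns can be taken i.i.d.*

*(b) Consider $N\to\infty$ units with independent noise. Each has finitely many tuning values, with a common distribution, and a common kernel onto finitely many responses. Let $I_1>0$ be the information between one unit's tuning value and its response. Let $G=\mathbb Z_{2^l}^2$ with $\ln M/N\to R\in(I_1,\infty)$. For every $\alpha\in(0,1)$ there is an ensemble, in which a fraction $\alpha$ of the units is spatially periodic, with $\varepsilon\to0$ and*

$$I/N\to I_1,\qquad I_{\rm met}/N\to\alpha I_1,\qquad I_{\rm epi}/N\to(1-\alpha)I_1 .$$

By (a), the curve $\Lambda$ and the constants $s_0$ and $\kappa$ are optimal. By (b), mixing grid-like and DG-like units divides $I$ between metric and episodic information in any proportion. In these mixtures dark and episodic information agree to leading order.

Both constants have appeared in other problems. The entropy lost under one application of a random function is $s_0$ (see [13]). The constant $\kappa$ is the minimax redundancy per symbol of memoryless sources when the alphabet size equals the block length [14].

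### C. Random codes, with and without learning

For i.i.d. patterns we can dispense with ambiguity and with finiteness of $\Xi$, at the price of a larger constant.

**Theorem 3.** *If the patterns are i.i.d. across places, then for every $\Xi$, every noise kernel and every $M$,*

$$-\ln2\ \le\ I_{\rm met}-P_c\ln M\ \le\ 1+\ln8. \tag{8}$$

*Suppose instead that the kernel is selected, as any function of the map, from a fixed list of at most $e^{bM}$ kernels. Then (8) holds for the resulting code with $b$ added to the upper bound.*

The term $P_c\ln M$ is what exact guesses supply by themselves. Everything else in the error distribution is worth a bounded amount. In the language of metric content [15], the simplified matrix of a random code stays within a constant of the minimum compatible with the best fraction correct.

The second statement covers plasticity. Take $\xi_x$ to be the DG pattern and let the kernel depend on $n_s$ synapses with $Q$ levels each. Then $b=(n_s\ln Q)/M$ for every learning rule. Beyond a constant, each bit of metric information that is not due to exact guesses costs at least one bit of synaptic storage per place.

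### D. From dark to metric in CA3

Return to the network (4). Let $\xi=(\xi_i(0))_{i\le N}$ be the input at one point, $\eta$ the response to it, and $\bar p$ the density of $\eta$ averaged over maps. Put

$$\imath=\ln\frac{w(\eta|\xi)}{\bar p(\eta)},\qquad I_0=\mathbb E\,\imath=I(\xi;\eta). \tag{9}$$

Thus $I_0$ is the information that the mossy fibers transmit about a single pattern, with no reference to space.

**Theorem 4.** *In the model of Sect. I C, fix the shape and density of the fields and the parameters $J,T,\delta,\Delta$. Let $N\to\infty$ with $\ln M/N$ bounded away from $0$ and $\infty$. Then $I_0$ is of order $N$, and the following hold.*

*(a) $I=\min(I_0,\ln M)+O(\sqrt N)$.*

*(b) If $\limsup I_0/\ln M<1$, then $I_{\rm met}\le2\ln N+O(1)$, so $I_{\rm dark}/I\to1$. If actual and decoded positions are recorded in square bins of side $1/k$, for an integer $k$, then $I_{\rm met}\le2\ln k+O(1)$.*

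*(c) If $\liminf I_0/\ln M>1$, then $I_{\rm dark}\le2\ln N+O(1)$, so $I_{\rm dark}/I\to0$.*

*(d) If no two sampled units share an input, then $I_0$ is the sum of the single-unit informations, and*

$$\frac{I_{\rm met}}{\ln M}=\Phi\Big(\frac{I_0-\ln M}{\sigma}\Big)+o(1).$$

*Here $\Phi$ is the standard normal distribution function, and $\sigma^2=\operatorname{Var}\imath$ is of order $N$.*

Parts (a) and (c) adapt classical random coding arguments [16] to continuous fields and shared inputs. The bounds over all decoders in (b) and (d) rest on Theorem 3.

## III. Discussion

First, the description of dark information as episodic in [3] has a precise content. In a sufficiently ambiguous code, the information per place that separates maps is paid for out of the dark information, up to a constant. This holds for every way of generating maps from a finite pattern set, so a different wiring of the dentate gyrus would not avoid it. The converse does not hold: an ensemble consisting of one frozen random map can be dark and has no episodic information.

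Second, the results settle, for the large-environment model, what later processing can achieve. No transformation of the response of a subcritical CA3 sample makes more than a vanishing fraction of its information metric. For a supercritical sample a plain likelihood threshold makes almost all of it metric. A region such as CA1 can therefore remove dark information by pooling more units. Integration over time and additional entorhinal input supply further observations, and are not excluded by our bounds.

Third, the two measures behave very differently as units are added. With unshared inputs, the total information grows additively until it reaches $\ln M$. The metric information rises from a negligible fraction of $\ln M$ to nearly all of it within a window of order $\sqrt N$ units. This could be tested by subsampling recordings from large environments, in which place cells have many scattered fields [17].

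The results have limits. Theorems 1 and 3 hold at every size, but their error terms are too large to predict the numbers obtained in the small box of [3]. Theorem 4 assumes a fixed threshold, as in the analytical part of that study, and does not treat a threshold readjusted to population activity. We have also not evaluated the full matrix of any particular decoder, whose information lies between $S_f$ and the true mutual information.

## IV. Methods

We write $\mathbb E$ for the average over all randomness present and $D(\cdot\|\cdot)$ for relative entropy. We use three standard inequalities [18].

- The Donsker–Varadhan inequality: $\mathbb E_PF\le D(P\|Q)+\ln\mathbb E_Qe^F$.
- The maximal form of Hoeffding's lemma: consider $M$ centred sums $\sum_xa_x\zeta_x$, each of independent Bernoulli variables and each with $\sum_x a_x^2\le v$. Their expected maximum is at most $\sqrt{(v\ln M)/2}$.
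- The Efron–Stein inequality: the variance of a function of independent variables is at most half the sum of the mean square changes caused by resampling each variable.

### A. Elementary bounds

The quantity $S_f$ is the relative entropy of the error distribution from the uniform one. If the error falls with probability $P$ in a set filling a fraction $1/K$ of the environment, data processing gives

$$S_f\ge P\ln K-\ln2. \tag{10}$$

Suppose that all the $\xi_x$ have the same distribution, and define $\bar p$, $\imath$ and $I_0$ as in (9). Then, for any $\gamma$,

$$I\le I_0,\qquad P_c\le e^\gamma/M+\Pr(\imath>\gamma). \tag{11}$$

The first bound follows from $I(X;\eta)\le M^{-1}\sum_xD(w_x\|\bar p)$. The second follows from $\max_xw_x\le e^\gamma\bar p+\sum_xw_x\mathbf 1\{w_x>e^\gamma\bar p\}$. If the patterns are also independent, then $I_{\rm epi}=I_0\ge I$.

We now check the properties of $\Lambda$. Jensen's inequality gives $\psi(\lambda)\ge\lambda s_0$. Taking $z=1$ gives $\psi(0)=0$ and $\psi(\lambda)\le\lambda s_0+O(\lambda^2)$. So the convex, nondecreasing function $\Lambda$ vanishes precisely for $s\le s_0$, increases strictly afterwards, and satisfies $\Lambda(s)\le s$ for $s\ge0$.

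The series $\sum_nn^nz^n/n!$ diverges for $z\ge1/e$. For $z=te^{-t}$ with $0<t<1$ it equals $1/(1-t)$, by Lagrange inversion. Hence

$$\psi(1)=\min_{0<t<1}\big[t-1-\ln t-\ln(1-t)\big]=\kappa,$$

with the minimum at $t=\varphi^{-2}$. This gives $\Lambda(s)\ge s-\kappa$.

At the minimizing $z$, the distribution proportional to $n^nz^n/n!$ has mean 1. Let $s_1<\infty$ be its mean of $n\ln n$. Jensen's inequality under this distribution gives $\psi(\lambda)\ge\kappa-(1-\lambda)s_1$. Therefore $\Lambda(s)=s-\kappa$ for $s\ge s_1$.

### B. Coincidences among errors

Given a guess $t_x\in G$ at each place $x$, put

$$n_u=\#\{x:\ x-t_x=u\},\qquad \Gamma=\frac1M\sum_un_u\ln n_u. \tag{12}$$

This is the value of (1) for the error histogram of one tour. Let $\psi_M(\lambda)=M^{-1}\ln\mathbb E\,e^{\lambda M\Gamma}$ when the $t_x$ are independent and uniform. It depends on $G$ only through $M$.

**Lemma 1.** *If the $t_x$ are i.i.d. with any distribution $a$ on $G$, and $0\le\lambda\le1$, then*

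$$\frac1M\ln\mathbb E\,e^{\lambda M\Gamma}\le\psi_M(\lambda)\le\psi(\lambda)+\frac{\ln(e\sqrt M)}M .$$

*For $0\le\lambda<1$, $\psi_M(\lambda)\to\psi(\lambda)$ as $M\to\infty$.*

*Proof.* For $s\ge0$,

$$s\ln s=\int_0^\infty\big(e^{-sv}-1+s(1-e^{-v})\big)\frac{dv}{v^2},$$

since both sides vanish at $s=0$ and $s=1$ and have second derivative $1/s$. By the Lévy–Khintchine formula [19], there is a real random variable $L$, totally skewed and 1-stable, with $\mathbb E\,e^{-sL}=s^{\lambda s}$ for all $s\ge0$.

Let $W_u$, $u\in G$, be independent copies of $e^{-L}$, so that $\mathbb E\,W_u^n=n^{\lambda n}$. Averaging over the $t_x$ first,

$$\mathbb E\prod_un_u^{\lambda n_u}=\mathbb E\prod_xW_{x-t_x}=\mathbb E\prod_x\sum_ua(x-u)W_u\le\mathbb E\Big(\frac1M\sum_uW_u\Big)^M .$$

The last step is the inequality of arithmetic and geometric means, together with $\sum_xa(x-u)=1$. It is an equality for uniform $a$. This proves the first bound.

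Put $R(z)=\sum_nn^{\lambda n}z^n/n!$, so that $\psi(\lambda)=\inf_z\ln[R(z)/(ez)]$. By the multinomial formula,

$$e^{M\psi_M(\lambda)}=\frac{M!}{M^M}\,[z^M]R(z)^M .$$

The coefficient is at most $z^{-M}R(z)^M$ for every $z>0$, and $M!\le e\sqrt M(M/e)^M$. This proves the second bound.

For $\lambda<1$ the function $R$ is entire, so we can choose $z$ such that the distribution proportional to $n^{\lambda n}z^n/n!$ has mean 1. The coefficient then equals $z^{-M}R(z)^M$ times the probability that $M$ independent draws from this distribution sum to $M$. That probability is of order $M^{-1/2}$ by the local limit theorem. Hence $\liminf\psi_M(\lambda)\ge\psi(\lambda)$. ∎

### C. Rebuilding a decoder from a sample

We replace an arbitrary decoder by one that knows very little about the map. The idea of fixing each choice from a random sample comes from the approximation of dense optimization problems [20]. Here we sample both places and displacements.

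Assume that $\theta=(P_c\ln M)^{1/6}<1$, and note that $1/M\le P_c\le\theta^6$. For each map choose a decoder $f$, and round its error distribution to

$$g(u)=\max\big(1,\lceil M\rho_f(u)\rceil\big)/M .$$

Then $\rho_f\le g\le\rho_f+1/M$ and $|\ln g|\le\ln M$, and each $g(u)$ has at most $M^2$ possible values.

Let $A$ and $B$ be subsets of $G$ that include each element independently with probability $\theta$, independently of each other and of everything else. Define

$$Z=\big(A,\ B,\ (\xi_x)_{x\in A},\ (g(u))_{u\in B}\big).$$

**Lemma 2.** *There is a decoder $\hat f$ determined by $Z$ such that, with $t_x=\hat f(\eta_x)$ in (12),*

$$\langle S_f\rangle\le\mathbb E\,\Gamma+\theta\ln M+1/M .$$

*Proof.* Fix the map. Let $p=M^{-1}\sum_xw_x$, let $P(x|\eta)=w_x(\eta)/(Mp(\eta))$, and let $P_{\max}(\eta)=\max_xP(x|\eta)$. The average of $P_{\max}$ over $\eta\sim p$ and over maps is $P_c$. Define

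$$V_\eta(t)=\sum_xP(x|\eta)\ln g(x-t),\qquad \hat V_\eta(t)=\theta^{-2}\!\!\sum_{x\in A,\ x-t\in B}\!\!P(x|\eta)\ln g(x-t).$$

Let $\hat f(\eta)$ maximize $\hat V_\eta$, breaking ties in a fixed order. The factor $Mp(\eta)$ does not affect the maximizer, so $\hat f$ is determined by $Z$.

For fixed $t$, the events $\{x\in A,\ x-t\in B\}$ are independent over $x$ and have probability $\theta^2$. So $\hat V_\eta(t)$ has mean $V_\eta(t)$. Since $\sum_xP(x|\eta)^2\le P_{\max}(\eta)$, Hoeffding's lemma gives

$$\mathbb E_{A,B}\max_t\big[\hat V_\eta(t)-V_\eta(t)\big]\le\theta^{-2}\ln M\sqrt{P_{\max}(\eta)\ln M}.$$

By concavity of the square root, the right side averages to at most $\theta\ln M$. The choice of $\hat f$ gives

$$V_\eta(\hat f(\eta))\ge\hat V_\eta(f(\eta))-\max_t\big[\hat V_\eta(t)-V_\eta(t)\big].$$

Moreover $\int p\,V_\eta(f(\eta))\,d\eta=M^{-1}\sum_u\rho_f(u)\ln g(u)\ge S_f$. Therefore

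$$\mathbb E\,V_\eta(\hat f(\eta))\ge\langle S_f\rangle-\theta\ln M .$$

The left side equals $\mathbb E\,M^{-1}\sum_x\ln g(x-\hat f(\eta_x))=\mathbb E\,M^{-1}\sum_un_u\ln g(u)$. Finally, Jensen's inequality gives

$$\frac1M\sum_un_u\ln g(u)\le\Gamma+\ln\Big(\frac1M\sum_ug(u)\Big)\le\Gamma+\frac1M .\qquad∎$$

### D. Proof of Theorem 1

If $\theta\ge1$, then (6) follows from $I_{\rm epi}\le\ln|\Xi|$ and $\Lambda(I_{\rm met})\le I_{\rm met}\le I$. Assume $\theta<1$ and keep the notation of Sect. IV C.

*A reference distribution.* Put

$$\hat p=\frac{\bar w+\sum_{x\in A}w_x}{|A|+1},\qquad \bar w=\frac1{|\Xi|}\sum_{\xi\in\Xi}w(\cdot|\xi).$$

This density is determined by $Z$. Let $\zeta=\theta^{-1}\sum_{x\in A}P(x|\eta)$. Given the map and $\eta$, it has mean 1 and variance at most $P_{\max}(\eta)/\theta$. Since $\bar w\ge p/|\Xi|$,

$$\ln\frac p{\hat p}\le\ln\frac{|A|+1}{\theta M}-\ln\Big(\zeta+\frac1{M|\Xi|}\Big)\le\ln\frac{|A|+1}{\theta M}+|1-\zeta|\ln(M|\Xi|).$$

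The second step is immediate for $\zeta\ge1$ and follows from convexity for $0\le\zeta\le1$. Averaging,

$$\mathbb E\,D(p\|\hat p)\le\frac1{\theta M}+\sqrt{P_c/\theta}\,\ln(M|\Xi|)\le\theta+\theta\ln(M|\Xi|). \tag{13}$$

*The redundancy of a tour.* Given the map, the tour is independent of $Z$. The chain rule therefore gives

$$\begin{aligned}\mathbb E\,D\big(P_{\boldsymbol\eta|Z}\,\big\|\,\hat p^{\otimes M}\big)&=\mathbb E\sum_xD(w_x\|\hat p)-I(\boldsymbol\xi;\boldsymbol\eta\,|\,Z)\\ &=MI+M\,\mathbb E\,D(p\|\hat p)-MI_{\rm epi}+I(Z;\boldsymbol\eta).\end{aligned} \tag{14}$$

The sets $A$ and $B$ are independent of the tour. Counting the possible values of the other entries of $Z$,

$$I(Z;\boldsymbol\eta)\le\theta M\,(\ln|\Xi|+2\ln M). \tag{15}$$

*Change of measure.* Fix $Z$. Under $\hat p^{\otimes M}$ the guesses $\hat f(\eta_x)$ are i.i.d., so Lemma 1 applies. For $0\le\lambda\le1$, the Donsker–Varadhan inequality, averaged over $Z$, gives

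$$\lambda\,\mathbb E\,\Gamma\le\frac1M\,\mathbb E\,D\big(P_{\boldsymbol\eta|Z}\,\big\|\,\hat p^{\otimes M}\big)+\psi(\lambda)+\frac{\ln(e\sqrt M)}M .$$

Combining this with Lemma 2 and (13)–(15), and using $1/M\le\theta$,

$$\lambda\langle S_f\rangle-\psi(\lambda)\le I-I_{\rm epi}+\theta\big(3+\tfrac92\ln M+2\ln|\Xi|\big)\le I-I_{\rm epi}+\varepsilon .$$

Take the supremum over the decoders chosen for the finitely many maps, and then over $\lambda$. This gives (6). Inequality (7) follows from $\Lambda(s)\ge s-\kappa$. ∎

### E. Proof of Theorem 2

*(a)* Let $G=\mathbb Z_{k^2}^2$ and $G_0=kG$, so that $K=|G_0|=k^2$ and $M=K^2$. Take $\Xi=G_0$ and $\eta=\xi_X$. Then $P_c\le1/K$, so $\varepsilon\to0$ as $k\to\infty$.

On each coset of $G_0$, choosing the patterns is equivalent to choosing an arbitrary function $x\mapsto x-\xi_x$ from the coset to itself. Let $n_u$ be the number of preimages of $u$. Draw these functions independently on the different cosets, with probability proportional to $\prod_un_u^{\lambda n_u}$, where $\lambda\ge0$.

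The decoder $f(\eta)=\eta$ has $\rho_f(u)=n_u$. Also $I\le\ln K$, and $KI_{\rm epi}$ is the entropy of the function drawn on one coset. Hence

$$I_{\rm met}\ge\psi_K'(\lambda),\qquad I-I_{\rm epi}\le\ln K-I_{\rm epi}=\lambda\psi_K'(\lambda)-\psi_K(\lambda).$$

Since $\psi_K'(\lambda)\to\ln K$ as $\lambda\to\infty$, for $\ln K>s$ there is a least $\lambda_K\ge0$ with $\psi_K'(\lambda_K)\ge s$. With this choice $I_{\rm met}\ge s$ and

$$I-I_{\rm epi}\le r_K:=\lambda_Ks-\psi_K(\lambda_K),\qquad r_K\ge0 .$$

The contribution of one constant function shows that $\psi_K(\lambda)\ge(\lambda-1)\ln K$. So $r_K\ge0$ forces $\limsup\lambda_K\le1$. Pass to a subsequence with $\lambda_K\to\lambda_*\le1$.

If $\lambda_*=0$, then $r_K\to0$. Otherwise fix $0\le\lambda<\lambda_*$. Monotonicity of $\psi_K$ and Lemma 1 give

$$\limsup r_K\le\lambda_*s-\psi(\lambda)\le\Lambda(s)+(\lambda_*-\lambda)s .$$

In both cases $\limsup r_K\le\Lambda(s)$. Theorem 1 now yields

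$$\Lambda(s)\le\Lambda(I_{\rm met})\le I-I_{\rm epi}+o(1)\le\Lambda(s)+o(1).$$

Since $\Lambda$ increases strictly on $[s_0,\infty)$, we get $I_{\rm met}\to s$.

For $s=s_0$ we may take $\lambda=0$, which makes the patterns i.i.d. Indeed $\psi_K'(0)$ is the mean of $n\ln n$ for a binomial$(K,1/K)$ variable, and this tends to $s_0$.

*(b)* Let $N_1=\lfloor\alpha N\rfloor$. Choose a subgroup $G_0=2^jG$ whose index $K$ satisfies $\ln K=N_1I_1-N^{2/3}+O(1)$. Give each of the first $N_1$ units an independent tuning value on each coset of $G_0$. Give each remaining unit an independent tuning value at each place.

The variable $\imath$ is a sum of $N$ bounded i.i.d. terms of mean $I_1$. By (11), with $\gamma=N(I_1+R)/2$, we have $I\le NI_1$ and $P_c$ is exponentially small in $N$. Since $\ln(M|\Xi|)=O(N)$, we get $\varepsilon\to0$.

The aperiodic units alone give $I_{\rm epi}\ge(N-N_1)I_1$. By the random coding theorem [16], the periodic units identify the coset of $X$ with probability tending to 1. Guessing a fixed point of the identified coset puts the error in $G_0$, so (10) gives $I_{\rm met}\ge\alpha NI_1-o(N)$. By (7), all three bounds are equalities up to $o(N)$. ∎

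### F. Proof of Theorem 3

The lower bound is (10) for the maximum likelihood decoder, with $K=M$. Write $S(\boldsymbol\xi)=\sup_fS_f$, and write $P_c(\boldsymbol\xi)$ for the best fraction correct of a given map. We prove that, for each fixed kernel,

$$\Big\langle\exp\Big(M\big[S(\boldsymbol\xi)-P_c(\boldsymbol\xi)\ln M\big]\Big)\Big\rangle\le(8e)^M. \tag{16}$$

Both upper bounds follow by Jensen's inequality, the second after summing (16) over the list of kernels. The proof replaces the best guess by a Bayesian mixture of guesses, as in sequential prediction under logarithmic loss [21].

*A finite set of error profiles.* Let $\mathcal G$ consist of the functions $g=(1+j)/2$, where $j:G\to\{0,1,2,\dots\}$ and $\sum_u j(u)\le M$. Then $|\mathcal G|=\binom{2M}M\le4^M$, and each $g$ has $\sum_u g(u)\le M$. For any decoder, the choice $j=\lfloor\rho_f\rfloor$ gives a $g\in\mathcal G$ with $\rho_f\le2g$.

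*Lists.* Let $\Omega_x=\{(\eta,v):0<v<w_x(\eta)\}$, a set of measure 1. For $\omega=(\eta,v)$ let $L(\omega)=\{x:\omega\in\Omega_x\}$. The set on which this list is nonempty has measure $\int\max_xw_x\,d\eta=MP_c(\boldsymbol\xi)$. Define

$$F_g=\int\ln\Big[\frac1M\sum_t\prod_{x\in L(\omega)}g(x-t)\Big]d\omega .$$

The integrand is bounded, and it vanishes where the list is empty. Elsewhere, keep only the term $t=f(\eta)$. For the $g$ associated with $f$ this gives

$$F_g\ge\sum_u\rho_f(u)\ln g(u)-MP_c(\boldsymbol\xi)\ln M\ge M\big[S_f-\ln2-P_c(\boldsymbol\xi)\ln M\big]. \tag{17}$$

*Revealing the map in random order.* Fix $g\in\mathcal G$. Order the places uniformly at random as $x_1,\dots,x_M$, independently of the map. Put $L_k(\omega)=L(\omega)\cap\{x_1,\dots,x_{k-1}\}$ and

$$g_k(x,\omega)=\frac{\sum_tg(x-t)\prod_{y\in L_k(\omega)}g(y-t)}{\sum_t\prod_{y\in L_k(\omega)}g(y-t)} .$$

This function depends only on the first $k-1$ places and their patterns, and it satisfies $\sum_xg_k(x,\omega)\le M$. Telescoping gives

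$$F_g=\sum_k\int_{\Omega_{x_k}}\ln g_k(x_k,\omega)\,d\omega .$$

Since each $\Omega_x$ has measure 1, Jensen's inequality gives

$$e^{F_g}\le\prod_{k=1}^M\int_{\Omega_{x_k}}g_k(x_k,\omega)\,d\omega .$$

Let $q(\omega)=\Pr(\omega\in\Omega_x)$. It does not depend on $x$, and it integrates to 1. Given the first $k-1$ places and their patterns, $x_k$ is uniform on the remaining places and its pattern is a fresh draw. The conditional mean of the $k$th factor is therefore at most

$$\frac1{M-k+1}\sum_x\int q(\omega)\,g_k(x,\omega)\,d\omega\le\frac M{M-k+1}.$$

Hence $\langle e^{F_g}\rangle\le M^M/M!\le e^M$. Summing over $\mathcal G$ and using (17) proves (16). ∎

### G. Proof of Theorem 4

Below, $C$ denotes constants that depend only on the fixed parameters and on the bounds for $\ln M/N$.

*Continuity and the size of $I_0$.* Thresholding cannot increase a divergence between Gaussian distributions. So for any two input vectors,

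$$D\big(w(\cdot|\xi)\,\|\,w(\cdot|\xi')\big)\le\frac{\|\xi-\xi'\|^2}{2\delta^2},\qquad \int\frac{w(\eta|\xi)^2}{w(\eta|\xi')}\,d\eta\le e^{\|\xi-\xi'\|^2/\delta^2}. \tag{18}$$

The difference $\beta_j(x)-\beta_j(y)$ has mean zero. Its variance is the field density times $\int[\chi(x-z)-\chi(y-z)]^2dz$. This is at most $C|x-y|$, because $\chi$ is bounded and of bounded variation. Thus

$$\langle D(w_x\|w_y)\rangle\le CN|x-y|. \tag{19}$$

Taking $\xi'=0$ in (18) gives $I_0\le CN$. Conversely, a greedy choice yields at least $N/\Delta^2$ units with disjoint inputs. These units are independent, and each carries a positive amount of information that depends only on its number of inputs. So $I_0\ge N/C$.

*Concentration with shared inputs.* We claim that

$$\operatorname{Var}\imath\le CN. \tag{20}$$

The variable $\imath$ is a function of at most $(\Delta+1)N$ independent variables, namely the $\beta_j(0)$ and the $\delta_i$. Resampling one of them changes the inputs and responses of a set $V$ of at most $\Delta$ units. Put

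$$\imath_V=\ln\frac{w(\eta_V|\xi_V)}{\bar p(\eta_V|\eta_{V^c})}.$$

The difference $\imath-\imath_V$ involves only units outside $V$ and is unchanged by the resampling. By the Efron–Stein inequality it suffices to show that $\mathbb E\,\imath_V^2\le C$.

Any variable $Y$ with $\mathbb E\,e^Y\le1$ has $\mathbb E(Y^+)^2\le2$. This applies to $Y=-\imath_V$, which controls the negative part of $\imath_V$. For the positive part, write

$$\imath_V=\Big[\ln\frac{w(\eta_V|\xi_V)}{w(\eta_V|0)}-\frac{\|\xi_V\|^2}{\delta^2}\Big]+\ln\frac{w(\eta_V|0)}{\bar p(\eta_V|\eta_{V^c})}+\frac{\|\xi_V\|^2}{\delta^2}.$$

The first term satisfies $\mathbb E\,e^Y\le1$ by (18). The second does so by integration over $\eta_V$ given $\eta_{V^c}$. The third has bounded second moment. This proves (20).

*Reduction to independent patterns.* Write $X=X'+a$, with $X'\in G=\mathbb Z_m^2$ and $a\in[0,1)^2$. For each fixed $a$, the patterns $\xi(x'+a)$, $x'\in G$, depend on disjoint parts of the Poisson processes. They therefore form an i.i.d. code on $G$, which we call the code at offset $a$.

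Let $I_{\rm loc}=\langle I(a;\eta|X')\rangle$. Divide each unit square into $N^2$ equal squares. The identity of the small square carries at most $2\ln N$ nats. Within it, the information is at most the mean divergence of $w_X$ from the response distribution at a corner. So (19) gives

$$I_{\rm loc}\le2\ln N+C,\qquad I\le\ln M+2\ln N+C. \tag{21}$$

*Total information.* As in (11), $I\le I_0$. In the other direction, $I\ge\langle I(X';\eta|a)\rangle$. In the code at offset $a$, the $M-1$ patterns at the other places are independent of the true pattern and of $\eta$. Applying Jensen's inequality to them,

$$I\ge-\mathbb E\ln\big(M^{-1}+e^{-\imath}\big)\ge\mathbb E\min(\imath,\ln M)-\ln2 .$$

Together with (20) and (21), this proves (a).

*Upper bound on metric information.* Fix a map and a decoder. Write $f=f'-r$, with $f'(\eta)\in G$ and $r(\eta)\in[0,1)^2$. The error is

$$U=U'+a+r(\eta),\qquad U'=X'-f'(\eta).$$

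A value of $U$ leaves at most four possibilities for $U'$. With $h$ denoting differential entropy,

$$h(U)=h(U|U')+H(U')-H(U'|U)\ge h(a|X',\eta)+H(U'|a)-\ln4 .$$

Here we used that $U'$ is a function of $(X',\eta)$, and that given $(X',\eta)$ the error is a translate of $a$.

The first term on the right averages to $-I_{\rm loc}$. For each $a$, the function $f'$ is a decoder for the code at offset $a$. Applying Theorem 3 to that code, and (11) with $\gamma=\ln M-\ln N$, we obtain

$$I_{\rm met}\le\ln M\cdot\Pr(\imath>\ln M-\ln N)+2\ln N+C. \tag{22}$$

With bins of side $1/k$ the error is discrete, and it again leaves at most four possibilities for $U'$. So $H(U)\ge H(U'|a)-\ln4$, while $S_f=\ln(k^2M)-H(U)$. Hence (22) holds in this case with $2\ln k$ in place of $2\ln N$.

*Lower bound on metric information.* Take a square grid of mesh $N^{-3}$, which has $MN^6$ points, and put $\gamma=\ln M+7\ln N$. Let the decoder return the first grid point $y$ with $w_y(\eta)>e^\gamma\bar p(\eta)$, or the origin if there is none.

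By (19) and Pinsker's inequality, the response distributions at $X$ and at the nearest grid point differ on average by at most $C/N$ in total variation. That grid point therefore passes the test with probability at least $\Pr(\imath>\gamma)-C/N$.

Given $X$, a grid point farther than 1 from $X$ has a pattern independent of $\eta$. By Markov's inequality it passes with probability at most $e^{-\gamma}$. The probability that any such point passes is at most $1/N$.

So the error lies in the unit disc with probability at least $\Pr(\imath>\gamma)-C/N$, and (10) gives

$$I_{\rm met}\ge\ln M\cdot\Pr(\imath>\ln M+7\ln N)-C. \tag{23}$$

*Conclusion.* Under the hypothesis of (b), Chebyshev's inequality and (20) make the probability in (22) of order at most $1/N$. This proves (b). Under the hypothesis of (c), they make the probability in (23) equal to $1-O(1/N)$, and (c) follows from (21).

If no inputs are shared, $\imath$ is a sum of independent terms with at most $\Delta$ different distributions, all of finite variance. No term $Y$ is constant, since $\mathbb E\,Y>0$ while $\mathbb E\,e^{-Y}=1$. So $\sigma^2$ is of order $N$ and the central limit theorem applies. Shifts of order $\ln N$ are negligible compared with $\sigma$, and (22) and (23) give (d). ∎
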